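# A mean value proof of the scaled Gerschgorin theorem for αBB underestimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The αBB method of global optimization convexifies a twice-differentiable function on a box by adding a separable quadratic. The scaled Gerschgorin theorem of Adjiman, Dallwig, Floudas and Neumaier (1998) obtains valid coefficients α from interval bounds on the Hessian and an arbitrary positive scaling vector. The usual justification has two stages: a matrix is shown to be positive semi-definite, and convexity is deduced by a mean value argument along a segment. This paper removes the first stage. The segment is replaced by a path on which each coordinate travels at the speed given by the scaling vector and stops on arrival. Every term of the derivative along this path is nonnegative. Convexity follows at once, and the matrix statement is the special case of a quadratic function. The other α calculation theorems proved by those authors are recovered as consequences.

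## 1. Introduction

A branch-and-bound method can certify a global minimum only if its lower bounds are valid. In the αBB method these bounds come from the convex underestimators of Maranas and Floudas (1994), so the certificate rests on the choice of the α parameters. Adjiman *et al.* (1998) gave several rules for computing them from an interval Hessian matrix. Their scaled Gerschgorin rule performed best on their design example, and it implies the other α calculation theorems that they prove. Its validity is taken here as their main theorem. It consists of a matrix statement, their Theorem 3.13, and the resulting convexity of the underestimator, which they obtain from their Theorem 3.1.

Later work has added further rules (Skjäl and Westerlund, 2014), optimized the scaling vector (Hladík, 2013a) and sharpened the evaluation of the Hessian (Hladík, 2013b). In this literature convexity is reached through positive semi-definiteness. The original proof of the matrix statement uses comparison matrices and the eigenvector argument of Gerschgorin (1931). The shortest proof known to us is the classical splitting of a scaled diagonally dominant form into squares (see Boman *et al.*, 2005).

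The proof given here establishes convexity directly, using only the chain rule and the mean value theorem. Its two ingredients have precedents. Examining a nonlinear map in the coordinate of largest displacement is familiar from nonlinear diagonal dominance (Moré, 1972) and from monotonicity in weighted maximum norms (Davydov *et al.*, 2024). The principle that truncation lowers an energy goes back to Beurling and Deny (1958); in its nonlinear versions convexity is normally a hypothesis (see Brigati and Hartarsky, 2022). We have not found the two combined to prove convexity.

The simplification claimed concerns the theorem as a whole, for which one argument replaces two. For the matrix statement in isolation, the new proof is simpler than the original, but we do not claim that it improves on the splitting into squares.

Section 2 fixes the notation. The complete proof is in Section 3.1, and the rest of Section 3 compares it with earlier proofs and derives the other rules. Section 4 records the consequence for constrained problems.

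## 2. The αBB underestimator

Let $f$ be twice differentiable on an open set containing the box $X=[\mathbf x^L,\mathbf x^U]\subset\mathbb R^n$. For $\alpha_1,\dots,\alpha_n\ge0$, put

$$
\mathscr L(\mathbf x)=f(\mathbf x)+\sum_{i=1}^n\alpha_i(x_i^L-x_i)(x_i^U-x_i). \tag{1}
$$

On $X$, the product $(x_i^L-x_i)(x_i^U-x_i)$ lies between $-\frac14(x_i^U-x_i^L)^2$ and $0$. Hence, as noted by Maranas and Floudas (1994),

$$
0\le f(\mathbf x)-\mathscr L(\mathbf x)\le\frac14\sum_{i=1}^n\alpha_i(x_i^U-x_i^L)^2 . \tag{2}
$$

Thus $\mathscr L$ always underestimates $f$, and only its convexity is in question. Its Hessian is $H_f+2\Delta$, where $\Delta=\operatorname{diag}(\alpha_i)$.

Throughout, $[A]=([\underline a_{ij},\bar a_{ij}])$ is a symmetric interval matrix and $|a|_{ij}=\max\{|\underline a_{ij}|,|\bar a_{ij}|\}$. Vector inequalities and absolute values of matrices are componentwise. The notation $P\succeq Q$ ($P\succ Q$) means that $P-Q$ is positive semi-definite (definite).

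## 3. Rigorous calculation of α

### 3.1. The scaled Gerschgorin theorem

**Theorem 3.1.** *Given a symmetric interval matrix $[A]$ and any vector $\mathbf d>0$, let*

$$
\alpha_i=\max\Big\{0,\,-\frac12\Big(\underline a_{ii}-\sum_{j\ne i}|a|_{ij}\frac{d_j}{d_i}\Big)\Big\}.
$$

*(a) If $H_f(\mathbf x)\in[A]$ for all $\mathbf x\in X$, then $\mathscr L$ is convex on $X$.*

*(b) For every $A\in[A]$, the matrix $A+2\Delta$ is positive semi-definite.*

**Proof.** By the choice of $\alpha_i$, every matrix $B\in[A]+2\Delta$ satisfies

$$
b_{ii}d_i\ge\sum_{j\ne i}|b_{ij}|d_j . \tag{3}
$$

Fix $\mathbf x,\mathbf y\in X$. Travel from $\mathbf x$ to $\mathbf y$ within $X$ by moving each coordinate at speed $d_i$ until it arrives:

$$
z_i(t)=x_i+s_i\min\{td_i,\,|y_i-x_i|\},\qquad s_i=\operatorname{sign}(y_i-x_i),\quad t\ge0 .
$$

If coordinate $i$ is still moving at time $t$, then $z_i-x_i=s_itd_i$, while $|z_j-x_j|\le td_j$ for every $j$. The mean value theorem for $\partial_i\mathscr L$ therefore gives

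$$
s_i\big(\partial_i\mathscr L(\mathbf z)-\partial_i\mathscr L(\mathbf x)\big)
=s_i\sum_j b_{ij}(z_j-x_j)
\ge t\Big(b_{ii}d_i-\sum_{j\ne i}|b_{ij}|d_j\Big)\ge0, \tag{4}
$$

where $B$ is the Hessian of $\mathscr L$ at a point of the segment from $\mathbf x$ to $\mathbf z$.

Multiplying the left side of (4) by $d_i$ and summing over the moving coordinates gives the derivative of $\mathscr L(\mathbf z(t))-\nabla\mathscr L(\mathbf x)^T\mathbf z(t)$, except at the finitely many arrival times. This continuous function is therefore nondecreasing, and

$$
\mathscr L(\mathbf y)\ge\mathscr L(\mathbf x)+\nabla\mathscr L(\mathbf x)^T(\mathbf y-\mathbf x). \tag{5}
$$

So $\mathscr L$ is the maximum of its tangent planes on $X$, which proves (a).

For (b), take $f(\mathbf x)=\frac12\mathbf x^TA\mathbf x$, whose Hessian $\frac12(A+A^T)$ lies in $[A]$, on a box containing $0$ and a given $\mathbf y$. At $\mathbf x=0$, inequality (5) reads $\frac12\mathbf y^T(A+2\Delta)\mathbf y\ge0$. □

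*Geometrical interpretation.* The point $\mathbf z(t)$ is the projection of $\mathbf y$ onto the growing box $[\mathbf x-t\mathbf d,\mathbf x+t\mathbf d]$. By (4), the vector $\nabla\mathscr L(\mathbf z)-\nabla\mathscr L(\mathbf x)$ has a nonnegative outward component at each face that is carrying the point along.

*Illustrative example.* Adjiman *et al.* (1998) study $f=\cos x_1\sin x_2-x_1/(x_2^2+1)$ on $[-1,2]\times[-1,1]$, with $\underline a_{11}=-0.84148$, $\underline a_{22}=-40.84148$ and $|a|_{12}=3$. The choice $\mathbf d=(3,2)^T$ gives $\alpha=(1.42074,\,22.67074)$, so that $b_{11}\ge2$, $b_{22}\ge4.5$ and $|b_{12}|\le3$.

The path from $(-1,-1)$ to $(2,0)$ runs to $(\frac12,0)$ and then continues horizontally. While the respective coordinates move, the expressions in (4) are at least $2(3t)-3(2t)=0$ and $4.5(2t)-3(3t)=0$. Along the straight segment the displacement would be $(3t,t)$, and the second bound would be $4.5t-9t<0$. The bend is what allows each row to be treated separately.

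### 3.2. Comparison with earlier proofs

The earlier proofs also rest on (3), and first show that $B\succeq0$ in one of two ways.

- *By eigenvalues.* Gerschgorin's argument for $D^{-1}BD$, with $D=\operatorname{diag}(d_i)$, excludes negative eigenvalues. The spectral theorem for symmetric matrices then gives $B\succeq0$.
- *By squares.* The inequality $2|v_iv_j|\le(d_j/d_i)v_i^2+(d_i/d_j)v_j^2$ is applied to every cross term of $\mathbf v^TB\mathbf v$. The double sum is then regrouped by rows, using symmetry.

Both must then invoke the second-order criterion for convexity, whose proof is a mean value argument along a segment leading to (5). The proof in Section 3.1 consists of this last argument alone, run along a different path. It needs no eigenvalues, no inequality for cross terms and no regrouping.

Second derivatives enter only in (4). The same proof therefore shows that a function $\mathscr L$ which is merely differentiable near $X$ is convex on $X$ if

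$$
(z_i-x_i)\big(\partial_i\mathscr L(\mathbf z)-\partial_i\mathscr L(\mathbf x)\big)\ge0
$$

whenever $\mathbf x,\mathbf z\in X$ and the index $i$ maximizes $|z_i-x_i|/d_i$.

### 3.3. Uniform diagonal shift methods

The remaining results are consequences of Theorem 3.1 and play no part in its proof. The methods are labelled as in Adjiman *et al.* (1998). Their Methods I.5 and I.6 rest on theorems quoted from other papers and are not treated here.

**Corollary 3.2.** *Let $P$ and $R$ be symmetric, with all $r_{ij}\ge0$. Suppose that $p_{ii}\ge-r_{ii}$, and that $|p_{ij}|\le r_{ij}$ for $i\neq j$. Then, for every $\mathbf d>0$,*

$$
P+\operatorname{diag}\big((R\mathbf d)_i/d_i\big)\succeq0. \tag{6}
$$

*Moreover, with $\rho$ denoting the spectral radius,*

$$
P+\rho(R)I\succeq0. \tag{7}
$$

**Proof.** Apply Theorem 3.1(b) with diagonal intervals $[-r_{ii},p_{ii}]$ and off-diagonal intervals $[-r_{ij},r_{ij}]$. Then $2\alpha_i=(R\mathbf d)_i/d_i$, which gives (6). For $\sigma>\rho(R)$, the vector $\mathbf d=\sum_{k\ge0}(R/\sigma)^k\mathbf 1$ is positive and satisfies $R\mathbf d=\sigma(\mathbf d-\mathbf 1)\le\sigma\mathbf d$. Hence $P+\sigma I\succeq0$, and (7) follows as $\sigma\downarrow\rho(R)$. □

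Let $A_M$ and $\Delta A$ be the midpoint and radius matrices of $[A]$. The modified midpoint $\tilde A_M$ is $A_M$ with its diagonal replaced by the $\underline a_{ii}$. The modified radius $\widetilde{\Delta A}$ is $\Delta A$ with its diagonal replaced by zeros. Below, $A$ is any symmetric member of $[A]$.

*Method I.1: Gerschgorin bound.* Let $\mu=\min_i(\underline a_{ii}-\sum_{j\ne i}|a|_{ij})$. For $[A]-\mu I$ and $\mathbf d=\mathbf 1$, Theorem 3.1 gives $\Delta=0$. Thus $\lambda_{\min}(A)\ge\mu$.

*Method I.2: E-matrix bound.* For any symmetric $E$, apply (7) with $P=A-\tilde A_M-E$ and $R=\widetilde{\Delta A}+|E|$. This yields

$$
\lambda_{\min}(A)\ge\lambda_{\min}(\tilde A_M+E)-\rho(\widetilde{\Delta A}+|E|).
$$

*Method I.3: Bound of Mori and Kokame (1994).* Apply (7) with $P=A-\underline A$ and $R=\bar A-\underline A$. This yields $\lambda_{\min}(A)\ge\lambda_{\min}(\underline A)-\rho(\bar A-\underline A)$.

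*Method I.4: Lower bounding Hessian, after Stephens (1997).* Apply (6) with $P=A-\tilde A_M$, $R=\widetilde{\Delta A}$ and $\mathbf d=\mathbf 1$. This yields

$$
A\succeq L:=\tilde A_M-\operatorname{diag}\Big(\sum_{k\ne i}\frac{\bar a_{ik}-\underline a_{ik}}2\Big). \tag{8}
$$

### 3.4. Iterative methods

*Method II.2: H-matrix test.* The comparison matrix $K$ of an interval matrix is defined as follows. The entry $k_{ii}$ is the least absolute value in the $(i,i)$ interval. For $i\ne j$, the entry $k_{ij}$ is minus the greatest absolute value in the $(i,j)$ interval. The interval matrix is an *H-matrix* if $K\mathbf u>0$ for some $\mathbf u>0$.

**Corollary 3.3.** *Suppose that $\tilde A_M\succ0$. Let $M$ be $\tilde A_M$ or $A_M$, and let $C=M^{-1}$. If the interval product $C[A]$ is an H-matrix, then every symmetric $A\in[A]$ is positive definite.*

**Proof.** In either case $M\succ0$, since $A_M\succeq\tilde A_M$. Let $R$ be $\widetilde{\Delta A}$ or $\Delta A$, respectively. Since $[A]$ contains $M+F$ whenever $|F|\le R$, the $(i,j)$ interval of $C[A]$ contains both numbers $\delta_{ij}\pm(|C|R)_{ij}$.

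Let $K$ be the comparison matrix of $C[A]$, and take $\mathbf u>0$ with $K\mathbf u>0$. Then $k_{ii}>0$, so each diagonal interval excludes $0$. It contains $1$ and is therefore positive. Hence $K\le I-|C|R$ entrywise, and $|C|R\mathbf u<\mathbf u$.

For small $\eta>0$, the positive vector $\mathbf v=R\mathbf u+\eta\mathbf 1$ satisfies $|C|\mathbf v<\mathbf u$. Inequality (6), applied to $-C$, $|C|$ and $\mathbf v$, gives $C\prec\operatorname{diag}(u_i/v_i)$. Inversion reverses the strict order of positive definite matrices (Horn and Johnson, 2013, Section 7.7), so $M\succ\operatorname{diag}(v_i/u_i)$. A second use of (6) gives

$$
A\succeq M-\operatorname{diag}\big((R\mathbf u)_i/u_i\big)\succeq M-\operatorname{diag}(v_i/u_i)\succ0. \qquad\square
$$

*Method II.3: Minimization of the separation distance.* This method selects $\Delta$ subject to $L+2\Delta\succeq0$. By (8), every such choice satisfies $A+2\Delta\succeq0$.

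## 4. Constrained problems

For completeness, we give the standard passage from valid underestimators to finite ε-convergence (cf. Maranas and Floudas, 1994). Consider the minimization of $f$ over $X$ subject to finitely many constraints $g_k\le0$, with each equality written as two inequalities. All functions are assumed to be $C^2$ near $X$, and each is treated as one general nonconvex term.

On every sub-box, each function is replaced by a convex underestimator (1) whose parameters do not exceed a fixed $\bar\alpha$. This is possible because the parameters that Theorem 3.1 provides for $X$ remain valid on its sub-boxes.

Fix $\varepsilon>0$. Start with $U=\infty$ and the single box $X$, and process the boxes in any order:

1. Solve the convex relaxation on the box. If it is infeasible, discard the box. Otherwise let $\mathbf w$ be a minimizer and $\ell$ the minimum.
2. If all $g_k(\mathbf w)\le\varepsilon$ and $f(\mathbf w)<U$, set $\hat{\mathbf x}=\mathbf w$ and $U=f(\mathbf w)$.
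3. If $\ell\ge U-\varepsilon$, discard the box. Otherwise bisect a longest edge.

**Corollary 4.1.** *The procedure stops after finitely many steps. If it ends with $U=\infty$, the problem is infeasible. Otherwise $g_k(\hat{\mathbf x})\le\varepsilon$ for all $k$, and $f(\hat{\mathbf x})\le f(\mathbf x)+\varepsilon$ for every feasible $\mathbf x$.*

**Proof.** Suppose that a box has diameter $\delta$ with $\bar\alpha\delta^2\le4\varepsilon$. If its relaxation is feasible, (2) gives $g_k(\mathbf w)\le\varepsilon$ and $f(\mathbf w)\le\ell+\varepsilon$. Such a box is therefore never bisected. Any $n$ successive bisections at least halve the longest edge, so the tree is finite.

Every feasible $\mathbf x$ lies in a box discarded at Step 3, where $f(\mathbf x)\ge\ell\ge U-\varepsilon$. Since $U$ never increases, the assertions follow. □

## 5. Conclusions

The scaled Gerschgorin underestimator can be proved convex without first proving any matrix positive semi-definite. When the scaling vector is read as a vector of speeds, each row of the dominance condition controls one term of a derivative along a path. This single argument gives both the convexity of the underestimator and the matrix statement, for every positive scaling vector.

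## References

Adjiman, C.S., Dallwig, S., Floudas, C.A. and Neumaier, A. (1998) A global optimization method, αBB, for general twice-differentiable constrained NLPs — I. Theoretical advances. *Comput. Chem. Engng* **22**, 1137–1158.

Beurling, A. and Deny, J. (1958) Espaces de Dirichlet. I. Le cas élémentaire. *Acta Math.* **99**, 203–224.

Boman, E.G., Chen, D., Parekh, O. and Toledo, S. (2005) On factor width and symmetric H-matrices. *Linear Algebra Appl.* **405**, 239–248.

Brigati, G. and Hartarsky, I. (2022) The normal contraction property for non-bilinear Dirichlet forms. arXiv:2205.02928.

Davydov, A., Jafarpour, S., Proskurnikov, A.V. and Bullo, F. (2024) Non-Euclidean monotone operator theory and applications. arXiv:2303.11273.

Gerschgorin, S. (1931) Über die Abgrenzung der Eigenwerte einer Matrix. *Izv. Akad. Nauk SSSR, Ser. Fiz.-Mat.* **6**, 749–754.

Hladík, M. (2013a) On the efficient Gerschgorin inclusion usage in the global optimization αBB method. arXiv:1307.2786.

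Hladík, M. (2013b) The effect of Hessian evaluations in the global optimization αBB method. arXiv:1307.2791.

Horn, R.A. and Johnson, C.R. (2013) *Matrix Analysis*, 2nd edn. Cambridge University Press, Cambridge.

Maranas, C.D. and Floudas, C.A. (1994) Global minimum potential energy conformations of small molecules. *J. Glob. Opt.* **4**, 135–170.

Moré, J.J. (1972) Nonlinear generalizations of matrix diagonal dominance with application to Gauss–Seidel iterations. *SIAM J. Numer. Anal.* **9**, 357–378.

Mori, T. and Kokame, H. (1994) Eigenvalue bounds for a certain class of interval matrices. *IEICE Trans. Fundamentals* **E77-A**, 1707–1709.

Skjäl, A. and Westerlund, T. (2014) New methods for calculating αBB-type underestimators. *J. Glob. Opt.* **58**, 411–427.

Stephens, C. (1997) Interval and bounding Hessians. In I.M. Bomze *et al.* (eds), *Developments in Global Optimization*. Kluwer, Dordrecht.
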